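# The exact rate of straight-step path following for convex quadratic programming in kernel function neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible primal-dual interior-point methods (IPMs) for convex quadratic programming (CQP) whose steps are line segments lying entirely in a neighborhood of the central path. Directions and step sizes are arbitrary. For every strictly feasible problem we determine the least possible number of steps, up to an additive constant that depends on the dimension $n$ and the neighborhood but not on the data or the accuracy $\varepsilon$. The worst case is $\Lambda^*\log\frac n\varepsilon$ plus such a constant, with $\Lambda^*$ explicit. For the neighborhood $\Psi\le\tau$ of the twice parameterized hyperbolic kernel function (KF) of Bouhenache, Chikouche, Touil and Fathi-Hafshejani, with $\tau=\mathbf O(n)$, the coefficient $\Lambda^*$ has order $\min\{((p+q)n/\tau)^{1/4},(n/\tau)^{1/2}\}$. Hence, for fixed $p,q,\tau$, no method of this class improves their bound $\mathbf O(\sqrt n\log\frac n\varepsilon)$ beyond $n^{1/4}\log\frac n\varepsilon$. A predictor-corrector method attains this order up to an additive term $2^{\mathbf O(n)}$, so the bound is sharp at high accuracy.

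*Keywords*: Convex quadratic programming, kernel function, interior-point methods, lower bounds, straight-line complexity.
*AMS Subject Classification 2010*: 90C20, 90C51, 90C60.

## 1 Introduction

Consider the CQP problem

$$\min\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}\tag{P}$$

together with its dual

$$\max\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty-Qx+s=c,\ s\ge0\Big\}.\tag{D}$$

Here $n\ge2$, the matrix $A\in\mathbb R^{m\times n}$ has rank $m$, and $Q$ is symmetric positive semidefinite. We always suppose that some feasible triple has $x,s>0$. Linear programming (LP) is the case $Q=0$.

Path following solves CQP in $\mathbf O(\sqrt n\log\frac n\varepsilon)$ iterations; see Monteiro and Adler [8]. Peng et al. [11] and Bai et al. [3] developed methods in which a KF defines both the direction and the proximity $\Psi$ to the central path. Bouhenache et al. [4] proposed a hyperbolic KF with parameters $p,q\ge1$. For suitable parameters they obtained the bounds $\mathbf O(\sqrt n\log\frac n\varepsilon)$ for small updates and $\mathbf O(\sqrt n\log n\log\frac n\varepsilon)$ for large updates. They observe that the scaled directions are no longer orthogonal in CQP, and that this hardly affects the analysis. We ask what the loss of orthogonality costs the best possible method in their neighborhoods.

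For LP, Todd and Ye [14] and Mut and Terlaky [10] proved polynomial lower bounds for particular algorithms over a constant reduction of the gap. Allamigeon et al. [1] counted the segments of an arbitrary polygonal path in a neighborhood, and found problems that need exponentially many. This is the model we use. Later, Allamigeon et al. [2] proved that a number of segments depending only on $n$ always suffices. So for LP the factor $\log\frac1\varepsilon$ is not needed at high accuracy.

CQP is known to behave differently. Monteiro and Wright [9] showed that a broad class of Newton-type methods cannot converge superlinearly without strict complementarity. They also estimated the local linear rate of the predictor-corrector method in terms of the number of degenerate indices. Curved steps can restore superlinear convergence [13]. Fourth roots occur in the analysis of predictor steps in [7, 12], and we claim no novelty for a fourth-root upper bound near the solution of one fixed problem. These results leave open the best rate over all directions, and the worst case over all data.

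Our goal is to determine both. Let $K(\mu_0,\mu_1)$ be the least number of segments, all inside the neighborhood, that lead from the $\mu_0$-center to a duality gap of at most $n\mu_1$. Theorem 1 states that

$$\Big|K(\mu_0,\mu_1)-\int_{\mu_1}^{\mu_0}\Lambda_{k(\mu)}\frac{d\mu}{\mu}\Big|\le C .$$

Here $k(\mu)$ counts the coordinates of the central path that currently vary like $\sqrt\mu$. The numbers $\Lambda_k$ are explicit, and $C$ depends only on $n$ and the neighborhood. The worst-case coefficient of $\log\frac n\varepsilon$ is then exactly $\Lambda^*=\max_k\Lambda_k$. For the KF of [4], with $p,q$ and the bound $\tau$ on $\Psi$ fixed,

$$\Lambda^*=\frac{1+o(1)}8\left(\Big(1+q+\frac{2p}{\sinh2}\Big)\frac n{8\tau}\right)^{1/4}\qquad(n\to\infty).$$

The lower bound holds at every accuracy on a problem with data in $\{0,1\}$. The constant $C$ produced by our proof is at least exponential in $n$, so the matching upper bounds concern high accuracy. Table 1 compares these results with earlier ones.

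Table 1: Bounds on the number of straight steps.

| Problems | Methods | Result | Ref. |
|---|---|---|---|
| CQP | small-update KF method | $\mathbf O(\sqrt n\log\frac n\varepsilon)$ | [4] |
| LP | a class of long-step methods | $\Omega(n^{1/3})$ for a constant reduction | [14] |
| LP | a predictor-corrector variant | nearly $\sqrt n$ for a constant reduction | [10] |
| LP | polygonal paths in a neighborhood | worst case exponential in $n$, bounded in $\varepsilon$ | [1, 2] |
| CQP without strict complementarity | a class of Newton-type methods | no superlinear convergence | [9] |
| CQP | polygonal paths in a neighborhood | worst case $\Lambda^*\log\frac n\varepsilon\pm C$ | here |

Section 2 describes the model. Section 3 studies a matrix that governs the central path. Section 4 bounds the progress of a step from both sides, and Section 5 derives the complexity results. Section 6 gives extremal examples, and Section 7 concludes.

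We write $e$ for the vector of ones and $e_J$ for the indicator vector of an index set $J$. Products, quotients and powers of vectors are taken coordinatewise. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

## 2 Preliminaries

Let $\mathcal F$ be the affine space of pairs $z=(x,s)$ with $Ax=b$ and $A^Ty-Qx+s=c$ for some $y$. Its direction space $\mathcal L$ has dimension $n$. Any two elements of $\mathcal L$ satisfy $\Delta x^T\Delta s'=\Delta x^TQ\Delta x'$, so

$$\Delta x^T\Delta s'=\Delta s^T\Delta x',\qquad \Delta x^T\Delta s\ge0.\tag{1}$$

For $x,s>0$, the second relation gives

$$2\|\Delta x\Delta s\|\le\Big\|\sqrt{\tfrac sx}\,\Delta x\Big\|^2+\Big\|\sqrt{\tfrac xs}\,\Delta s\Big\|^2\le\Big\|\frac{s\Delta x+x\Delta s}{\sqrt{xs}}\Big\|^2.\tag{2}$$

In particular, $(\Delta x,\Delta s)\mapsto s\Delta x+x\Delta s$ is a bijection from $\mathcal L$ to $\mathbb R^n$.

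The $\mu$-center $(x(\mu),s(\mu))$ is the unique positive pair in $\mathcal F$ with $xs=\mu e$. It is smooth in $\mu$. We use the time $t=-\log\mu$, write $\bar z(t)=(\bar x(t),\bar s(t))$ for the center, and denote $d/dt$ by a dot. The time of a positive pair is $T(z)=-\log(x^Ts/n)$. Applying (1) to $z-\bar z(t)$ gives the standard inequality

$$e^T\Big(\frac x{\bar x(t)}+\frac s{\bar s(t)}\Big)\le n+\frac{x^Ts}\mu,\qquad z\in\mathcal F.\tag{3}$$

Let $W\subset\mathbb R^n_{++}$ be compact, convex and invariant under permutations of coordinates. We call the cone $\mathcal C=\{\lambda w:\lambda>0,\ w\in W\}$ *admissible* if $e$ is in its interior. It defines the neighborhood

$$\mathcal N=\{(x,s)\in\mathcal F:\ x,s>0,\ xs\in\mathcal C\}.$$

For $\mu_0>\mu_1>0$, let $K(\mu_0,\mu_1)$ be the least number of segments of a polygonal path contained in $\mathcal N$ that starts at the $\mu_0$-center and ends with $x^Ts\le n\mu_1$.

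The KF $\psi=\psi_{pq}$ of [4] can be written as

$$\psi'(v)=v-\exp(-f(v)),\qquad f'(v)=\frac{2p}{\sinh2v}+\frac{q\sinh^21}{\sinh^2v},\qquad\psi(1)=f(1)=0.\tag{4}$$

It tends to infinity at $0$ and at $\infty$ [4, Section 3]. The function $\psi''=1+f'\exp(-f)$ is decreasing and exceeds $1$. Moreover, $v\psi''-\psi'=(vf'+1)\exp(-f)>0$, which says that $w\mapsto\psi(\sqrt w)$ is convex. Hence, for $\tau>0$,

$$W=\Big\{w>0:\ \Psi(\sqrt w):=\sum_i\psi(\sqrt{w_i})\le\tau\Big\}\tag{5}$$

generates an admissible cone. Its neighborhood consists of the strictly feasible pairs with $\Psi(\sqrt{xs/\mu})\le\tau$ for some $\mu>0$.

Along a step of the size analyzed in [4], $\Psi$ never exceeds its value at the start of the step [4, Lemma 9]. That algorithm therefore belongs to our model, with $\tau$ equal to the largest proximity after a barrier update. This value is $\mathbf O(1)$ for small updates with bounded $p,q$, and $\mathbf O(n)$ for large updates [3, 4].

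We now define the rates. For $|J|=k$ with $0<k<n$, put $w_J(r)=e+(r-1)e_J$. The set of $r$ with $w_J(r)\in\mathcal C$ is an interval $[r_k^-,r_k^+]$, where $0<r_k^-<1<r_k^+<\infty$. Set

$$\omega_k=\sqrt{r_k^+/r_k^-},\qquad \ell_k=4\operatorname{arcosh}\omega_k,\qquad\Lambda_k=1/\ell_k,\tag{6}$$

and let $\Lambda_0=\Lambda_n=0$ and $\Lambda^*=\max_k\Lambda_k$. Since $r^\pm_{n-k}=1/r_k^\mp$, we have $\Lambda_k=\Lambda_{n-k}$. Finally, let

$$k(\mu)=\#\Big\{i:\ \frac14<\frac{\mu x_i'(\mu)}{x_i(\mu)}<\frac34\Big\}.$$

For the algorithmic upper bound we use the following form of the method of Mizuno, Todd and Ye [7].

**Algorithm PC.** The input is $\beta\in(0,\frac14]$, $\varepsilon\in(0,1]$, and a positive pair in $\mathcal F$ with $\|xs-e\|\le\beta$. Put $\mu=1$. While $n\mu\ge\varepsilon$, do the following.

1. Solve $s\Delta x+x\Delta s=-xs$ in $\mathcal L$. Take a step of size $\theta=\min\{\frac12,(\beta\mu/(2\|\Delta x\Delta s\|))^{1/2}\}$, and set $\mu:=(1-\theta)\mu$.
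2. Solve $s\Delta x+x\Delta s=\mu e-xs$ in $\mathcal L$ and take the full step.

## 3 The scaled Newton matrix and its properties

The scaled space

$$\mathcal L_t=\{(\Delta x/\bar x(t),\Delta s/\bar s(t)):(\Delta x,\Delta s)\in\mathcal L\}$$

also satisfies (1) and (2), because $\bar x\bar s=\mu e$. So there is a unique matrix $R=R(t)$, smooth in $t$, with

$$(d_x,d_s)\in\mathcal L_t\iff R(d_x+d_s)=d_x-d_s .$$

We put

$$g=Re,\qquad G=\operatorname{diag}(g),\qquad D=G-RGR,\qquad E(t)=\|D\|_F.$$

For LP, the last equation in the next lemma is the known differential equation for the projection matrix along the central path [12, 16].

**Lemma 1.** *The matrix $R$ is symmetric, $\|R\|\le1$, and*

$$\dot{\bar x}/\bar x=-\tfrac12(e+g),\qquad\dot{\bar s}/\bar s=-\tfrac12(e-g),\qquad\dot R=\tfrac12D.\tag{7}$$

*Moreover, for all $t,t'$,*

$$E(t')\le\exp(2\sqrt n\,|t'-t|)\,E(t).\tag{8}$$

*Proof.* Symmetry follows from the first relation in (1). The norm bound follows from $\|d_x-d_s\|^2=\|d_x+d_s\|^2-4d_x^Td_s$. In particular, $\|g\|\le\sqrt n$. The pair $(\dot{\bar x}/\bar x,\dot{\bar s}/\bar s)$ lies in $\mathcal L_t$ and has sum $-e$, which gives the first two equations.

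Fix an element of $\mathcal L$, let $(d_x,d_s)$ be its scaled version at time $t$, and put $u=d_x+d_s$. Then $\dot d_x=\frac12(e+g)d_x$ and $\dot d_s=\frac12(e-g)d_s$. Adding and subtracting,

$$\dot u=\tfrac12(u+GRu),\qquad \dot Ru+R\dot u=\tfrac12(Ru+Gu).$$

Thus $\dot Ru=\frac12Du$ for every $u$.

Finally, $\|\dot G\|_F=\|\dot Re\|\le\frac12\sqrt nE$. Each of the four terms in $\dot D=\dot G-R\dot GR-\dot RGR-RG\dot R$ therefore has Frobenius norm at most $\frac12\sqrt nE$. Gronwall's inequality gives (8). □

Define $\gamma=\gamma(t)$ by $\gamma_i=0$ if $|g_i|<\frac12$ and $\gamma_i=\operatorname{sign}g_i$ otherwise. Let $J=J(t)=\{i:\gamma_i=0\}$. By (7), $|J|=k(\mu)$. The next lemma shows that when $E$ is small, the loss of orthogonality is confined to $J$.

**Lemma 2.** *At every time $t$,*

1. $\|g-\gamma\|\le4nE$;
2. $\|Re_J\|\le9n^{3/2}E$;
3. $\big|\sum_{i\notin J}d_{x,i}d_{s,i}\big|\le5n^{3/2}E\,\|d_x+d_s\|^2$ *for all* $(d_x,d_s)\in\mathcal L_t$.

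*Proof.* We have $De=R(e-g^2)$, and hence

$$g-g^3=G(e-g^2)=D(e-g^2)+RGDe .$$

As $\|e-g^2\|\le2n$, this gives $\|g-g^3\|\le3nE$. Item 1 follows from $|g_i-g_i^3|\ge\frac34|g_i-\gamma_i|$.

Consequently $\|g^2-\gamma^2\|\le8n^{3/2}E$. Since $Re_J=De+R(g^2-\gamma^2)$, item 2 follows.

For item 3, work in an orthonormal eigenbasis of $R$, with eigenvalues $\lambda_i\in[-1,1]$. The matrices $\hat G,\hat D$ of $G,D$ in this basis satisfy $\hat D_{ij}=(1-\lambda_i\lambda_j)\hat G_{ij}$. We have

$$0\le1-\lambda_i\lambda_j\le(1-\lambda_i\lambda_l)+(1-\lambda_l\lambda_j),$$

because these inequalities are affine in each of three variables and hold on $\{-1,1\}^3$. It follows that

$$|(1-\lambda_i\lambda_j)(\hat G^2)_{ij}|\le\sum_l\big(|\hat D_{il}||\hat G_{lj}|+|\hat G_{il}||\hat D_{lj}|\big).$$

Hence $\|G^2-RG^2R\|_F\le2\|G\|_FE\le2\sqrt nE$. For $\Pi=\operatorname{diag}(\gamma^2)$ we obtain $\|\Pi-R\Pi R\|\le18n^{3/2}E$. It remains to note that $4d_x^T\Pi d_s=u^T(\Pi-R\Pi R)u$ for $u=d_x+d_s$. □

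### 3.1 The total variation of the matrix

We bound the length of the curve $R(t)$ by counting its intersections with hyperplanes. Dedieu et al. [5] used this approach for the total curvature in LP. We need Milnor's theorem [6]: a subset of $\mathbb R^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components.

**Lemma 3.** *For every problem,* $\int_{-\infty}^{\infty}E(t)\,dt\le M_n:=12n^25^{5n+1}$.

*Proof.* Fix $i,j$ and $\lambda\in[-1,1]$. In the $5n+2$ variables $(x,s,\xi,\Delta x,\Delta s,\mu,\nu)$, consider the equations

$$(x,s)\in\mathcal F,\qquad x=\xi^2,\qquad xs=\mu e,\qquad\mu\nu^2=1,$$
$$(\Delta x,\Delta s)\in\mathcal L,\qquad s\Delta x+x\Delta s=\mu e_{\{j\}},\qquad s_i\Delta x_i-x_i\Delta s_i=\lambda\mu .$$

They have degree at most $3$. The continuous function $-\log\mu$ maps their solution set onto $\{t:R_{ij}(t)=\lambda\}$. This level set therefore has at most $3\cdot5^{5n+1}$ components. For all but countably many $\lambda$, the components are points.

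The total variation of $R_{ij}$ is the integral over $\lambda$ of the number of these points. So $\int|\dot R_{ij}|\le6\cdot5^{5n+1}$. Now use $E\le2\sum_{i,j}|\dot R_{ij}|$. □

Let $0<\eta<1/(8n)$. Call a compact interval $I$ *regular* if $E\le\eta$ on $I$ and $\int_IE\le\eta$. On such an interval no $|g_i|$ equals $\frac12$, by Lemma 2, so $\gamma$ and $J$ are constant. The following partition plays the role of the division into curved and straight parts due to Vavasis and Ye [15].

**Lemma 4.** *Every compact interval can be cut into at most $1+M_n\exp(2\sqrt n)/\eta$ intervals, each of which is regular or has length less than $1$.*

*Proof.* By Lemma 3, we can cut it into that many pieces with $\int E\le\eta\exp(-2\sqrt n)$ on each. In a piece of length at least $1$, every $t$ lies in a subinterval of length $1$. Then (8) gives $E(t)\le\eta$. □

## 4 Sharp estimates for the length of a step

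In this section, all constants $C,C_1,\dots$ and all $\mathbf O$-terms depend only on $n$ and $\mathcal C$. They do not depend on the data or on $\eta$. We take $\eta$ sufficiently small in terms of these constants.

Fix a regular interval $I=[t_0,t_1]$ with index set $J$ and $k=|J|$. When $0<k<n$, we drop the subscript $k$ in (6) and define

$$X(z)=\frac1{n-k}\sum_{i\notin J}x_is_i,\qquad Y(z)=\frac1k\sum_{i\in J}x_is_i.$$

For $z\in\mathcal N$, average $xs$ over the permutations that preserve $J$. The average lies in $\mathcal C$, so

$$r^-\le Y(z)/X(z)\le r^+,\qquad\text{and hence}\qquad|T(z)+\log X(z)|\le C.\tag{9}$$

**Lemma 5.** *Let $0<k<n$. If the segment $[z,z']$ lies in $\mathcal N$ and $t=T(z)\in I$, then*

$$h:=\log\frac{X(z)}{X(z')}\le\ell+CE(t)<\ell+1.$$

*Proof.* Write $E=E(t)$ and $\mu=\exp(-t)$. Suppose first that $0\le h\le\ell+1$. Put

$$\rho=\exp(-h/2),\qquad\alpha=\frac1{1+\rho},\qquad z''=(1-\alpha)z+\alpha z'.$$

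By (9), the values of $X$ and $Y$ at $z$ and $z'$ lie between $\mu/C$ and $C\mu$. Write each point of the segment as $\bar z(t)\big((e,e)+d\big)$ with $d\in\mathcal L_t$. By (3) and positivity, $\|d\|\le C$.

Along the segment $X$ is a quadratic polynomial, and by item 3 of Lemma 2 its leading coefficient is $\mathbf O(E\mu)$. Therefore

$$X(z'')=(1-\alpha)X(z)+\alpha X(z')+\mathbf O(E\mu)=\rho X(z)(1+\mathbf O(E)).\tag{10}$$

In particular, $Y(z'')\ge\mu/C$.

By (1), $|d|_*=(d_x^Td_s)^{1/2}$ is a seminorm on $\mathcal L_t$. The pair

$$d^0(t)=(e_J+Re_J,\ e_J-Re_J)$$

belongs to $\mathcal L_t$, and it equals $(e_J,e_J)+\mathbf O(E)$ by item 2 of Lemma 2. Applying item 3 to $d+d^0$ gives

$$|d+d^0|_*^2=\sum_{i\in J}(1+d_{x,i})(1+d_{s,i})+\mathbf O(E)=\frac{kY}\mu+\mathbf O(E).$$

Since $d+d^0$ is affine along the segment, the triangle inequality and (9) yield

$$\sqrt{Y(z'')}\le(1+CE)\Big((1-\alpha)\sqrt{Y(z)}+\alpha\sqrt{Y(z')}\Big)\le(1+CE)\frac{2\rho}{1+\rho}\sqrt{r^+X(z)}.$$

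On the other hand, $Y(z'')\ge r^-X(z'')$. Together with (10), this gives

$$\cosh\frac h4=\frac{1+\rho}{2\sqrt\rho}\le(1+CE)\,\omega .$$

As $\omega>1$, we conclude that $h\le\ell+CE$, which is less than $\ell+1$ for small $\eta$.

If $h>\ell+1$, some initial part of the segment has $h=\ell+1$, and we have just excluded this. The case $h<0$ is trivial. □

**Lemma 6.** *A polygonal path in $\mathcal N$ that runs from time $t_0$ to time $t_1$, with all its times in $I$, has at least $\Lambda_k(t_1-t_0)-C$ segments.*

*Proof.* We may assume $0<k<n$. Let $z^0,\dots,z^N$ be the vertices. Put $\xi_j=-\log X(z^j)$ and $m_j=\max_{i\le j}\xi_i$. We claim that

$$m_{j+1}-m_j\le\ell+C\int_{m_j}^{m_{j+1}}E.\tag{11}$$

Only the case $m_{j+1}-m_j>\ell$ needs proof. In that case $[m_j,m_{j+1}]\subset[\xi_j,\xi_{j+1}]$. By Lemma 5 and (9), all points of this interval are within distance $C$ of $T(z^j)$. Its length exceeds $\ell$, so (8) gives $E(T(z^j))\le C\int_{m_j}^{m_{j+1}}E$. Lemma 5 now gives (11).

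Summing (11) and using (9) and Lemma 3, we get $t_1-t_0-C\le N\ell+CM_n$. □

**Lemma 7.** *The centers $\bar z(t_0)$ and $\bar z(t_1)$ can be joined in $\mathcal N$ by at most $\Lambda_k(t_1-t_0)+C$ segments.*

*Proof.* Let $t,t+h\in I$ with $h\ge0$, and put $\rho=\exp(-h/2)$ and $\mu=\exp(-t)$. By (7) and Lemma 2, coordinatewise,

$$\bar z(t+h)=\bar z(t)\,(\rho^{e+\gamma},\rho^{e-\gamma})\Big(1+\mathbf O\Big(\int_t^{t+h}E\Big)\Big).\tag{12}$$

Bounds on relative errors are preserved under convex combinations of positive numbers.

Suppose that $k=0$ or $k=n$, and take $t=t_0$, $h=t_1-t_0$. Without the error factor in (12), all products $x_is_i$ at the point $(1-\alpha)\bar z(t_0)+\alpha\bar z(t_1)$ would be equal. Their value would be $\mu(1-\alpha+\alpha\rho^2)$ if $k=0$, and $\mu(1-\alpha+\alpha\rho)^2$ if $k=n$. The relative errors are $\mathbf O(\eta)$ and $e$ is interior to $\mathcal C$, so one segment suffices.

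Now let $0<k<n$. For $r\in[r^-,r^+]$ define

$$z(t,r)=\bar z(t)\big((e,e)+(\sqrt r-1)d^0(t)\big)\in\mathcal F.$$

Up to relative errors $\mathbf O(E(t))$, this multiplies the coordinates $x_i,s_i$ of the center by $\sqrt r$ for $i\in J$ and leaves the others unchanged.

Let $h\le\ell$ and $r,r'\in[r^-,r^+]$. By (8) and (12), the point $(1-\alpha)z(t,r)+\alpha z(t+h,r')$ is positive for $0\le\alpha\le1$, and it satisfies

$$xs=\mu\hat X\,w_J(\hat Y/\hat X)\,(1+\mathbf O(E(t))),$$

where

$$\hat X=1-\alpha+\alpha\rho^2,\qquad\hat Y=\big((1-\alpha)\sqrt r+\alpha\rho\sqrt{r'}\big)^2.$$

With $a=1-\alpha+\alpha\rho$ we have $\hat X=(1+\rho)a-\rho$. Hence

$$\hat X-a^2=(1-a)(a-\rho)\ge0,\qquad(1+\rho)^2a^2-4\rho\hat X=((1+\rho)a-2\rho)^2\ge0.$$

It follows that

$$\frac{\min(r,r')}{\cosh^2(h/4)}\le\frac{\hat Y}{\hat X}\le\max(r,r').$$

The convex set $\mathcal C$ contains $w_J(r^\pm)$ and a ball about $e$. So it contains a ball of radius $\delta/C$ about $w_J(r'')$ whenever $r^-+\delta\le r''\le r^+-\delta$. Thus, for a suitable $C_1$, the whole segment lies in $\mathcal N$ provided that

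$$\max(r,r')\le r^+-C_1E(t),\qquad\frac{\min(r,r')}{\cosh^2(h/4)}\ge r^-+C_1E(t).\tag{13}$$

Put $r(t)=r^+-C_1\exp(2\sqrt n\,\ell)E(t)$. By (8), both $r(t)$ and $r(t+h)$ lie in $[r^+-C_2E(t),\,r^+-C_1E(t)]$ for some $C_2$. We have $r^+/\cosh^2(\ell/4)=r^-$, and the derivative of $\cosh^{-2}(h/4)$ is negative and bounded away from zero on $[\ell/2,\ell]$. Hence, for large enough $C_3$ and small enough $\eta$, condition (13) holds for $r=r(t)$, $r'=r(t+h)$ and all

$$h\le h(t):=\ell-C_3E(t),$$

and $h(t)\ge\ell/2$.

Move from $\bar z(t_0)=z(t_0,1)$ to $z(t_0,r(t_0))$. This is allowed by (13) with $h=0$. Then pass through the points $z(t,r(t))$, each time replacing $t$ by $\min\{t+h(t),t_1\}$. Finally, move to $z(t_1,1)$.

By (8), every advance in $t$ except possibly the last satisfies $\ell\le h(t)+C\int_t^{t+h(t)}E$. So there are at most $1+(t_1-t_0+CM_n)/\ell$ advances. □

## 5 Iteration complexity

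We now fix $\eta$, depending only on $n$ and $\mathcal C$, so that Section 4 applies for every $k$.

**Theorem 1.** *For each admissible cone $\mathcal C\subset\mathbb R^n$ there is a constant $C$ such that, for every strictly feasible pair (P), (D) with $n$ variables and all $\mu_0>\mu_1>0$,*

$$\Big|K(\mu_0,\mu_1)-\int_{\mu_1}^{\mu_0}\Lambda_{k(\mu)}\frac{d\mu}\mu\Big|\le C.$$

*The lower bound also holds for paths that start at any point of $\mathcal N$ with $x^Ts\ge n\mu_0$.*

*Proof.* Cut $[-\log\mu_0,-\log\mu_1]$ as in Lemma 4. The number of pieces is bounded by a constant. Each piece that is not regular contributes at most $\Lambda^*$ to the integral.

For the upper bound, use Lemma 7 on the regular pieces. By (7), the logarithm of each coordinate of $\bar z(t)$ is $\sqrt n$-Lipschitz. Since $e$ is interior to $\mathcal C$, centers whose times differ by a small constant are joined by a segment in $\mathcal N$. Each remaining piece thus costs a bounded number of segments.

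For the lower bound, take any path as in the statement. For each regular piece $[t_0,t_1]$, consider its first point with $T=t_1$ and the last earlier point with $T=t_0$. The subpath between them satisfies the hypothesis of Lemma 6. These subpaths do not overlap, and cutting them out adds at most two segments per piece. Summing the bounds of Lemma 6 completes the proof. □

**Remark 1.** If $Q=0$, then $d_x^Td_s=0$ on $\mathcal L_t$, so $R$ is orthogonal. Lemma 2 gives $\sqrt{k(\mu)}\le9n^{3/2}E$, and the integral in Theorem 1 is at most $9n^{3/2}M_n\Lambda^*$. This agrees with the data-independent bound of [2]. Any unbounded growth of $K$ is therefore caused by the loss of orthogonality.

**Corollary 1.** *Fix a problem, and let $k^*$ be the number of indices with $x_i=s_i=0$ in every optimal pair. As $\varepsilon\to0$,*

$$K(1,\varepsilon/n)=\Lambda_{k^*}\log\frac n\varepsilon+\mathbf O(1),$$

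*where the last term may depend on the problem and on $\mathcal C$. In particular, $K$ is unbounded exactly when $0<k^*<n$.*

*Proof.* By (8) and Lemma 3, $E(t)\to0$ as $t\to\infty$. So $\gamma$ is eventually constant, and $g-\gamma$ is integrable. By (7), the ratios $x_i(\mu)/\mu^{(1+\gamma_i)/2}$ and $s_i(\mu)/\mu^{(1-\gamma_i)/2}$ have positive limits; these are the orders known from [9].

The central path thus converges to an optimal pair with $x_i+s_i>0$ for $i\notin J$. For $i\in J$, both coordinates tend to zero, and (3) forces $x_i=s_i=0$ in every optimal pair. Hence $k(\mu)=k^*$ for small $\mu$, and Theorem 1 applies. □

Next we evaluate $\Lambda^*$ for the hyperbolic KF.

**Theorem 2.** *Let $\mathcal C$ be generated by (5), with $p,q\ge1$ and $0<\tau\le\kappa n$. Then*

$$\Lambda^*=\Theta\left(\min\Big\{\Big(\frac{(p+q)n}\tau\Big)^{1/4},\Big(\frac n\tau\Big)^{1/2}\Big\}\right),$$

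*with constants depending only on $\kappa$. If $p,q,\tau$ are fixed and $n\to\infty$, then*

$$\Lambda^*=\frac{1+o(1)}8\Big(\frac{\sigma n}{8\tau}\Big)^{1/4},\qquad\sigma=\psi''(1)=1+q+\frac{2p}{\sinh2}.$$

*Proof.* It suffices to consider $1\le k\le k_0=\lfloor n/2\rfloor$. We have $w_J(r)\in\mathcal C$ exactly when $r=(u/v)^2$ for some $u,v>0$ with

$$k\psi(u)+(n-k)\psi(v)\le\tau.\tag{14}$$

Define $\delta_k>0$ by $\psi(1+\delta_k)=\tau/k$, and put $\delta=\delta_{k_0}$. Taking $v=1$ shows that

$$\omega_k\ge1+\delta_k\ge1+\delta.$$

Since $k_0\ge n/3$ and $\psi''>1$, we have $\delta\le\sqrt{6\kappa}$.

For $k=k_0$, (14) gives $\psi(u),\psi(v)\le\tau/k_0\le3\kappa$. As $\psi''$ decreases, $\psi(1-a)\ge\psi(1+a)$ for $0\le a<1$. So $|u-1|,|v-1|\le\delta$. By (4), $\psi_{pq}\ge\psi_{11}$ on $(0,1]$, so $u$ and $v$ are bounded away from zero in terms of $\kappa$. Hence $\omega_{k_0}\le1+\mathbf O(\delta)$, and (6) gives $\Lambda^*=\Theta(\delta^{-1/2})$.

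For $0\le a\le\sqrt{6\kappa}$ we have $f'(1+a)=\Theta(p+q)$. Therefore

$$\psi'(1+a)=a+1-\exp(-f(1+a))=\Theta(\min\{(p+q)a,1\}).$$

Integration gives $\tau/k_0=\Theta(\min\{(p+q)\delta^2,\delta\})$. Solving for $\delta$ proves the first claim.

Now fix $p,q,\tau$. From $\psi(1+a)\le\sigma a^2/2$ we get $\delta_k\ge\sqrt{2\tau/(\sigma k)}$, so $\Lambda_k=\mathbf O(n^{1/8})$ for $k\le\sqrt n$. For $\sqrt n<k\le k_0$, the solutions of (14) tend to $(1,1)$ uniformly, and the left side of (14) equals

$$(1+o(1))\,\frac\sigma2\big(k\log^2u+(n-k)\log^2v\big).$$

By the Cauchy–Schwarz inequality and its equality case, the extreme values of $\log(u/v)$ are $\pm(1+o(1))\sqrt{2\tau n/(\sigma k(n-k))}$. Their difference is $\log\omega_k$. Its minimum over $k$ is $(2+o(1))\sqrt{8\tau/(\sigma n)}$. The second claim follows from $\operatorname{arcosh}\omega\sim\sqrt{2\log\omega}$ as $\omega\to1$. □

The path in Lemma 7 is built from exact centers. For fixed $p,q,\tau$, the same order is reached with one linear system per segment.

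**Theorem 3.** *On every strictly feasible problem, Algorithm PC stops after*

$$\mathbf O\Big(\beta^{-1/2}\min\Big\{\sqrt n\log\frac n\varepsilon,\ \ n^{1/4}\log\frac n\varepsilon+n^{3/2}M_n\Big\}\Big)$$

*iterations, with an absolute implied constant. If $2\beta^2\psi''(\frac12)\le\tau$, all its segments lie in the neighborhood given by (5).*

*Proof.* Suppose $\|xs/\mu-e\|\le\beta$ at the start of an iteration. A predictor step of size $\alpha\le\theta$ produces the products $(1-\alpha)xs+\alpha^2\Delta x\Delta s$. Measured with the parameter $(1-\alpha)\mu$, their deviation from $e$ is at most $2\beta$.

For the corrector, (2) gives $\|\Delta x\Delta s\|/\mu\le2\beta^2/(1-2\beta)\le\beta$. The deviation after a corrector step of size $\alpha\le1$ is thus at most $2\beta(1-\alpha)+\beta\alpha^2$. So the hypothesis is restored, and positivity holds by continuity.

On both segments, $v=\sqrt{xs/\mu}$ satisfies $\|v-e\|\le2\beta\le\frac12$ for the current parameter $\mu$. Hence $\Psi(v)\le2\beta^2\psi''(\frac12)$.

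For the predictor, (2) gives $\|\Delta x\Delta s\|\le n\mu$. Thus $\theta\ge\theta_0:=\sqrt{\beta/(2n)}$, which proves the first bound.

For the second bound, call an iteration starting at $t=-\log\mu$ *bad* if $E(t)>1/(4n)$. By (8), a bad iteration has $\int_t^{t+\theta_0}E\ge\theta_0/(12n)$. These intervals do not overlap. By Lemma 3, there are $\mathbf O(\beta^{-1/2}n^{3/2}M_n)$ bad iterations.

In any other iteration, $\|g\|_\infty\le2$ by Lemma 2. Put $\hat x=x/\bar x(t)$ and $\hat s=s/\bar s(t)$, so that $\hat x\hat s=v^2$. Inequality (3) says that

$$\|\sqrt{\hat x}-\sqrt{\hat s}\|\le\|v-e\|\le\beta.$$

Each $\sqrt{v_i}$ lies between $\sqrt{\hat x_i}$ and $\sqrt{\hat s_i}$, so $\sqrt{\hat x}$ and $\sqrt{\hat s}$ are within distance $2\beta$ of $e$. Hence all entries of $\hat x,\hat s$ lie in $[\frac14,\frac94]$, and $\|\hat x-e\|,\|\hat s-e\|\le5\beta$.

Write the scaled predictor as

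$$\Big(\frac{\Delta x}{\bar x},\frac{\Delta s}{\bar s}\Big)=-\tfrac12(e+g,\ e-g)+(d_x,d_s),\qquad(d_x,d_s)\in\mathcal L_t.$$

The predictor equation becomes

$$\hat sd_x+\hat xd_s=(e-v^2)+\tfrac12(\hat s-e)(e+g)+\tfrac12(\hat x-e)(e-g).$$

The right side has norm at most $16\beta$, so (2) gives $\|d_x\|,\|d_s\|=\mathbf O(1)$. All entries of the scaled predictor are then $\mathbf O(1)$, and $\|\Delta x\Delta s\|=\mathbf O(\sqrt n\,\mu)$. Thus $\theta=\Omega(\sqrt\beta\,n^{-1/4})$ in every iteration that is not bad. □

## 6 Extremal examples

**Example 1.** For $0<k<n$, consider

$$\min\Big\{\frac12\sum_{i\le k}x_i^2+\sum_{i>k}x_i:\ x_n=1,\ x\ge0\Big\}.$$

On $\mathcal F$ we have $s_i=x_i$ for $i\le k$, $s_i=1$ for $k<i<n$, and $x_n=1$. The $1$-center is $x=s=e$, and $k(\mu)=k$ for all $\mu$.

Here $X$ is affine and $\sqrt Y$ is convex on $\mathcal F$. The computation in Lemma 5 therefore holds without error terms, and no segment in $\mathcal N$ divides $X$ by more than $\exp(\ell_k)$. Since $x^Ts\ge(n-k)X$, choosing $k\le n/2$ with $\Lambda_k=\Lambda^*$ gives

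$$K(1,\varepsilon/n)\ge\Lambda^*\log\frac n{2\varepsilon}\qquad\text{for all }0<\varepsilon<n.\tag{15}$$

**Example 2.** Add $\delta\sum_{i\le k}x_i+\frac\delta2\sum_{i>k}x_i^2$, with $\delta>0$, to the objective of Example 1. Now $Q$ is positive definite, and the optimal pair is unique and strictly complementary. The central path satisfies

$$x_i(x_i+\delta)=\mu\quad(i\le k),\qquad x_i(1+\delta x_i)=\mu\quad(k<i<n).$$

The corresponding values of $\mu x_i'/x_i$ are $(x_i+\delta)/(2x_i+\delta)$ and $(1+\delta x_i)/(1+2\delta x_i)$. Hence $k(\mu)=k$ whenever $3\delta^2/4<\mu\le3/(4\delta)$.

For small $\delta$ this range contains $[\varepsilon/n,1]$. Theorem 1 then gives the following.

**Corollary 2.** *For every admissible cone and $0<\varepsilon<n$, the supremum of $K(1,\varepsilon/n)$ over all strictly feasible problems with $n$ variables differs from $\Lambda^*\log\frac n\varepsilon$ by at most the constant of Theorem 1. The same holds for the supremum over problems with positive definite $Q$ and a strictly complementary solution.*

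**Example 3.** The classical neighborhoods also come from admissible cones. Let $0<\beta<1$, let $n$ be even, and put $\mu=x^Ts/n$. For the neighborhood $\|xs/\mu-e\|\le\beta$, put $a=\beta/\sqrt n$. For the neighborhood $xs\ge(1-\beta)\mu e$, put $a=\beta$. In both cases $\omega_{n/2}=(1+a)/(1-a)$, so the rates are, respectively,

$$\Lambda_{n/2}=\frac1{8\operatorname{artanh}(\sqrt\beta\,n^{-1/4})}\qquad\text{and}\qquad\Lambda_{n/2}=\frac1{8\operatorname{artanh}\sqrt\beta}.$$

### Comments

- In the small-update setting of [4], $p,q,\tau$ are fixed. By (15) and Theorem 2, every method in our model needs $\Omega(n^{1/4}\log\frac n{2\varepsilon})$ steps on Example 1, whatever its directions, step sizes and barrier updates. By Theorem 3, no larger power of $n$ is valid for all $\varepsilon$.
- Increasing $p+q$ narrows the neighborhood. For fixed $\tau$ and $p+q\ge n$, the lower bound becomes $\Omega(\sqrt n\log\frac n{2\varepsilon})$.
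- In the large-update setting, $\tau=\Theta(n)$, and $\Lambda^*=\Theta(1)$ for all $p,q$. The neighborhood then forces the factor $\log\frac n\varepsilon$, but at high accuracy it does not force the coefficient $\sqrt n\log n$. This statement counts segments; we do not claim that the kernel directions attain this rate.

## 7 Concluding remarks

We determined, up to a data-independent additive constant, how many straight steps are needed to follow the central path of a CQP problem inside an admissible neighborhood. For the hyperbolic KF with fixed parameters and a fixed bound on the proximity, the optimal worst-case coefficient of $\log\frac n\varepsilon$ has order $n^{1/4}$. The corresponding coefficient for LP is zero.

The lower bounds do not cover infeasible methods, curved steps, steps that leave the neighborhood between iterates, or termination by rounding. We have not determined the smallest possible additive term, so the worst case at moderate accuracy is not settled by these results.

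## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2** (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L.A. Végh, *Interior point methods are not worse than Simplex*, arXiv:2206.08810.

[3] Y.Q. Bai, M. El Ghami, C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. **15** (2004) 101–128.

[4] Y. Bouhenache, W. Chikouche, I. Touil, S. Fathi-Hafshejani, *Complexity analysis of primal-dual interior-point methods for convex quadratic programming based on a new twice parameterized kernel function*, J. Math. Model. **12** (2024) 247–265.

[5] J.-P. Dedieu, G. Malajovich, M. Shub, *On the curvature of the central path of linear programming theory*, Found. Comput. Math. **5** (2005) 145–171.

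[6] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc. **15** (1964) 275–280.

[7] S. Mizuno, M.J. Todd, Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res. **18** (1993) 964–981.

[8] R.D.C. Monteiro, I. Adler, *Interior path following primal-dual algorithms. Part II: Convex quadratic programming*, Math. Program. **44** (1989) 43–66.

[9] R.D.C. Monteiro, S.J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl. **3** (1994) 131–155.

[10] M. Mut, T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes*, Optimization Online, 2014.

[11] J. Peng, C. Roos, T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[12] G. Sonnevend, J. Stoer, G. Zhao, *On the complexity of following the central path of linear programs by linear extrapolation II*, Math. Program. **52** (1991) 527–553.

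[13] J. Stoer, M. Wechs, S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Res. **23** (1998) 832–862.

[14] M.J. Todd, Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res. **62** (1996) 233–252.

[15] S.A. Vavasis, Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program. **74** (1996) 79–120.

[16] G. Zhao, *Representing the space of linear programs as the Grassmann manifold*, Math. Program. **121** (2010) 353–386.
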